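# The Kantorovich constant of the Chebyshev method with an approximate second derivative

Claude

*Autonomous unpublished manuscript*

We study the Chebyshev method in Banach spaces when $F'$ is Lipschitz continuous and $F''$ is replaced by a fixed bilinear operator $A$. Ezquerro proved convergence under the Kantorovich condition $h\leqslant 1/2$, provided that the norm of $A$ and its error add up to at most the Lipschitz constant $k$. If they add up to $(1+2\sigma)k$, his results need a margin $1-2h$ of order $\sigma$. We show that the margin $\exp(4-\sigma^{-1/2})$ is enough, under a condition on the intersection of three balls. This condition is automatic in real $C(K)$ and $L^1$ spaces, and in every Banach space when the error of $A$ is at most $\sigma k$. We then prove that the least margin valid for the whole class is positive for every $\sigma>0$, and equals $\exp(-(\chi+o(1))\sigma^{-1/2})$ as $\sigma\to0$, where $\chi$ is an explicit function of the relative size of $A$.

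## 1. Introduction

We are concerned with approximating a solution of

$$F(x)=0, \tag{1.1}$$

where $X,Y$ are Banach spaces, $\Omega\subseteq X$ is open and convex, and $F:\Omega\to Y$ is Fréchet differentiable. To avoid evaluating $F''$ in the Chebyshev method, Ezquerro (1997) proposed the iteration

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-\tfrac12F'(x_n)^{-1}A(y_n-x_n)^2,\qquad n\geqslant0, \tag{1.2}$$

with a fixed bounded bilinear operator $A:X\times X\to Y$. We write $Ad^2=A(d,d)$ and $Ad=A(d,\cdot)$. Only the symmetric part of $A$ enters (1.2), so we take $A$ symmetric.

Suppose that $\Gamma_0=F'(x_0)^{-1}$ exists and that, for $x,y\in\Omega$,

- **(C1)** $\|\Gamma_0(F'(x)-F'(y))\|\leqslant k\|x-y\|$;
- **(C2)** $\|\Gamma_0F(x_0)\|\leqslant\eta$, where $0<h=k\eta\leqslant\frac12$;
- **(C3)** $\|\Gamma_0A\|\leqslant\alpha k$ and $\|\Gamma_0(F'(x)-F'(y)-A(x-y))\|\leqslant\ell k\|x-y\|$.

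The first two are the conditions of Kantorovich's theorem (Kantorovich & Akilov (1982)). In the third, $\alpha$ measures the size of $A$ and $\ell$ its error as an approximation of $F''$. The least possible constants satisfy $\alpha+\ell\geqslant1\geqslant|\alpha-\ell|$, so throughout we write

$$\alpha=\theta+\sigma,\qquad \ell=1-\theta+\sigma,\qquad 0\leqslant\theta\leqslant1,\quad\sigma\geqslant0 .$$

Theorem 2.4 of Ezquerro (1997) gives convergence for twice differentiable $F$ when $\sigma=0$, which is its hypothesis (iii). This is restrictive: for $\alpha=1$ it forces $F$ to be quadratic. When $\sigma>0$ one has to enlarge $k$, and the condition becomes $(\alpha+\ell)h\leqslant\frac12$, that is,

$$1-2h\geqslant\frac{2\sigma}{1+2\sigma}. \tag{1.3}$$

Theorem 3.3 of the same paper, which needs no second derivative, has the condition (1.3) with $\theta=0$.

We know of no later work that weakens (1.3) for the method (1.2) in terms of these constants. Hernández & Salanova (1999) study a related second-order family. The analyses of the Chebyshev method by Candela & Marquina (1990), Hernández & Salanova (2000) and Argyros (2005) use the exact second derivative and continuity conditions on it. Ezquerro & Hernández (2009) reach the region of accessibility of Newton's method by changing the algorithm. For inexact Newton methods, the tolerance allowed by Ferreira & Svaiter (2012) is again of order $1-2h$.

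Our aim is to find the true size of the margin $1-2h$. We use one further condition, (C4) below. It is automatic in real $C(K)$ and $L^1$ spaces, and in every Banach space when $\sigma=0$, $\theta=0$ or $\theta=1$. Under (C1)–(C4) and the usual inclusion of a ball in $\Omega$, Section 2 gives a convergence theorem that contains both theorems of Ezquerro. It allows (1.3) to be replaced by

$$1-2h\geqslant\exp\left(4-\sigma^{-1/2}\right). \tag{1.4}$$

In Section 3 we prove that the least margin for this class of problems is $\exp(-(\chi(\theta)+o(1))\sigma^{-1/2})$ as $\sigma\to0$, where

$$\chi(\theta)=\frac{\pi(4-\theta)}{2\sqrt{2-\theta+2\theta^2}}\,\log\frac{8}{4-\theta}. \tag{1.5}$$

We compare $\{x_n\}$ with an auxiliary sequence for which Ezquerro's estimates hold without loss. Comparing a perturbed iteration with an unperturbed one is classical for Newton's method (see Lancaster (1966)). Here the auxiliary sequence has to be constructed, because (1.2) is not a small perturbation of Newton's method when $\theta>0$.

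Open and closed balls are denoted by $B(x,r)$ and $\overline{B(x,r)}$.

## 2. First analysis: convergence with an exponentially small margin

For $z,z+d\in\Omega$ put

$$f=\Gamma_0\big(F(z+d)-F(z)-F'(z)d\big),\qquad a=\tfrac12\Gamma_0Ad^2,\qquad\tau=\tfrac k2\|d\|^2 .$$

Conditions (C1) and (C3) give $\|f\|\leqslant\tau$, $\|a\|\leqslant\alpha\tau$ and $\|f-a\|\leqslant\ell\tau$. Hence the closed balls with centres $0,f,a$ and radii $\theta\tau,(1-\theta)\tau,\sigma\tau$ meet in pairs. Our last condition is that they have a common point:

- **(C4)** Whenever $z,z+d\in\Omega$, there is $m\in X$ with $\|m\|\leqslant\theta\tau$, $\|f-m\|\leqslant(1-\theta)\tau$ and $\|a-m\|\leqslant\sigma\tau$.

The point $m$ is used only in the proofs.

**LEMMA 2.1** Under (C1) and (C3), condition (C4) holds in each of the following cases.

(a) $\sigma=0$, $\theta=0$ or $\theta=1$.

(b) Some symmetric bilinear operator $A_0$ satisfies (C3) with the constants $\theta,1-\theta$, and $\|\Gamma_0(A-A_0)\|\leqslant\sigma k$.

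(c) $X$ is a real space $C(K)$, $L^\infty$ or $L^1$. This includes $\mathbb R^n$ with the max-norm or the sum-norm.

Suppose instead that, for some $q\geqslant2$ and $0<c\leqslant1$, the norm of $X$ satisfies

$$\|(1-s)x+sy\|^q\leqslant(1-s)\|x\|^q+s\|y\|^q-cs(1-s)\|x-y\|^q,\qquad0\leqslant s\leqslant1. \tag{2.1}$$

Then (C3) and (C4) hold with $\sigma$ replaced by $\sigma'=\big(((1+\sigma)^q-1)/c\big)^{1/q}$.

*Proof.* In case (a) one of the balls is a point, and it lies in the other two. In case (b) take $m=\frac12\Gamma_0A_0d^2$.

Case (c) is the classical three-ball property (see Lindenstrauss (1964)); we include the argument. Let $o_i$ be the centres and $\varrho_i$ the radii. In $C(K)$ and $L^\infty$ take $m=\max_i(o_i-\varrho_i)$. In $L^1$ let $m_0$ be the pointwise median of the centres, and let $s_i=\|o_i-m_0\|$. For $i\neq j$ we have $s_i+s_j=\|o_i-o_j\|\leqslant\varrho_i+\varrho_j$. If $s_i>\varrho_i$ for some $i$, move $m_0$ a distance $s_i-\varrho_i$ towards $o_i$. The resulting point lies in all three balls.

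Finally assume (2.1), note that $\sigma'\geqslant\sigma$, and scale so that $\tau=1$. Let $b=\|a-\theta f\|$. If $b\leqslant\sigma'$, take $m=\theta f$. Otherwise take $m=(1-s)\theta f+sa$ with $1-s=(\sigma'/b)^q$. Then $\|a-m\|=(1-s)b\leqslant\sigma'$ and

$$\|m\|^q\leqslant\theta^q+s\big[(\theta+\sigma)^q-\theta^q-c\sigma'^q\big]\leqslant\theta^q .$$

The same computation for $f-m=(1-s)(1-\theta)f+s(f-a)$ gives $\|f-m\|\leqslant1-\theta$. □

In the remaining lemmas and in all proofs we replace $F,A$ by $\Gamma_0F,\Gamma_0A$ and multiply the norm of $X$ by $k$. Thus $F'(x_0)=I$, $k=1$ and $\eta=h$.

Let $\Delta=1-2h$ and $g(t)=\frac12t^2-t+h$. The roots of $g$ are $t^*=1-\sqrt\Delta$ and $t^{**}=1+\sqrt\Delta$. For $0\leqslant t\leqslant t^*$ with $t<1$ put

$$u=1-t,\qquad L=\frac{g(t)}{u^2}=\frac12\Big(1-\frac\Delta{u^2}\Big),\qquad G(t)=t+u\Big(L+\frac\theta2L^2\Big).$$

Then $1-G(t)=\rho(L)u$, where

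$$\rho(L)=1-L-\tfrac\theta2L^2\ \geqslant\ \rho_0:=\rho(\tfrac12)=\frac{4-\theta}8 .$$

Let $t_0=0$ and $t_{n+1}=G(t_n)$, and let $u_n,L_n$ be the values of $u,L$ at $t_n$. This is Ezquerro's majorizing sequence. It does not depend on $\sigma$.

**LEMMA 2.2** The sequence $\{t_n\}$ increases, and $0<t^*-t_n\leqslant\rho_0^n$. The sequence $\{L_n\}$ is positive and nonincreasing, and it tends to zero if $h<\frac12$. Moreover $1-2L_n\leqslant\Delta\rho_0^{-2n}$ for all $n$, and $L_n\leqslant\frac38$ whenever $\rho_0^{2n}\leqslant\Delta$.

*Proof.* On $[0,t^*)$ we have $G(t)>t$ and $G'(t)=L(1-\theta+\frac32\theta L)\in(0,\rho_0]$, and $G(t)\to t^*$ as $t\to t^*$. This proves the assertions on $t_n$. The others follow from $1-2L_n=\Delta/u_n^2$ and $\rho_0^n\leqslant u_n\leqslant\sqrt\Delta+\rho_0^n$. □

A second scalar sequence will control the distance from $x_n$ to the auxiliary sequence. For $0\leqslant L\leqslant\frac12$ and $0\leqslant\delta<1$ define

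$$j=\delta\Big(L+\frac\delta2\Big),\qquad\nu=\frac j{1-\delta},\qquad\kappa=\alpha\nu\Big(L+\frac\nu2\Big)+\frac{\sigma+\theta\delta}2L^2,$$

$$\varphi=\frac{\ell j+\kappa+\alpha\delta\nu}{1-\delta},\qquad\psi=\frac{\alpha j+\kappa+\alpha\delta\nu}{1-\delta},\qquad\Phi(L,\delta)=\frac{\min\{\varphi,\ \ell j+\kappa+\delta(\alpha\psi+\ell\varphi)\}}{\rho(L)} .$$

Put $\delta_0=0$ and, as long as $\delta_n<1$, put $\delta_{n+1}=\Phi(L_n,\delta_n)$. Both terms of the minimum are power series in $L,\delta$ with nonnegative coefficients and no constant term. Hence $\Phi$ is nondecreasing in each variable, and $\Phi(0,\delta)/\delta$ is nondecreasing. We shall also use the identity

$$(1-\delta)\varphi=(1-\theta)j+\theta\Big[\nu\Big(L+\delta+\frac\nu2\Big)+\frac\delta2L^2\Big]+\frac\sigma2(L+\delta+\nu)^2 . \tag{2.2}$$

We now compare one step of (1.2) with one auxiliary step. Let $x,z\in\Omega$ be points where $F'$ is invertible, and let $m\in X$. Let $y,x^+$ be the points obtained from $x$ by (1.2), and put

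$$d=-F'(z)^{-1}F(z),\qquad e=-F'(z)^{-1}m,\qquad z^+=z+d+e,$$

$$w=x-z,\qquad v=y-(z+d),\qquad w^+=x^+-z^+ .$$

**LEMMA 2.3** Let $R(x)=F(x)-\frac12Ax^2$ and

$$J_A=A(w,d-\tfrac12w),\qquad J_R=(R'(x)-R'(z))d+R(x)-R(z)-R'(x)w,$$

$$S=A(v,d+\tfrac12v)+\big(\tfrac12Ad^2-m\big)+(F'(x)-F'(z))e .$$

Then

$$F'(x)v=-J_R-J_A, \tag{2.3}$$

$$F'(x)w^+=-J_R-S+A(w,v), \tag{2.4}$$

$$F'(x)(v-w^+)=-J_A+S-A(w,v), \tag{2.5}$$

$$\big[F'(z)+R'(x)-R'(z)\big]w^+=-J_R-S+A(w,v-w^+). \tag{2.6}$$

*Proof.* We have $F'(x)v=F'(x)(w-d)-F(x)$ and $F(z)+F'(z)d=0$. Therefore

$$-F'(x)v=(F'(x)-F'(z))d+F(x)-F(z)-F'(x)w . \tag{2.7}$$

Splitting $F$ into $R$ and its quadratic part gives (2.3). Since $y-x=d+v-w$,

$$F'(x)w^+=F'(x)v-\tfrac12A(d+v-w)^2+m-(F'(x)-F'(z))e .$$

Inserting (2.3) and

$$\tfrac12A(d+v-w)^2=\tfrac12Ad^2+A(v,d+\tfrac12v)-A(w,v)-J_A,$$

we see that $J_A$ cancels, and (2.4) follows. Subtracting (2.4) from (2.3) gives (2.5). Finally, (2.6) is (2.4) with $F'(x)=F'(z)+Aw+R'(x)-R'(z)$. □

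**LEMMA 2.4** Assume (C1)–(C4). Let $0\leqslant t\leqslant t^*$, $t<1$, and let $z\in\Omega$ satisfy $\|z-x_0\|\leqslant t$ and $\|F(z)\|\leqslant g(t)$.

(a) $F'(z)$ is invertible and $\|d\|\leqslant Lu$. If $z+d\in\Omega$ and $m$ is given by (C4), then $\|e\|\leqslant\frac\theta2L^2u$, so that $\|z^+-z\|\leqslant G(t)-t$. If also $z^+\in\Omega$, then $\|F(z^+)\|\leqslant g(G(t))$.

(b) If in addition $x\in\Omega$ and $\|x-z\|\leqslant\delta u$ with $\delta<1$, then $F'(x)$ is invertible and

$$\|x^+-z^+\|\leqslant\Phi(L,\delta)\,(1-G(t)).$$

*Proof.* Part (a) follows the argument of Ezquerro (1997, Lemmas 2.2 and 2.3), with $m$ in place of $\frac12Ad^2$. The Banach lemma gives $\|F'(z)^{-1}\|\leqslant1/u$, and hence the bounds for $d$ and $e$. Next,

$$F(z^+)=[F(z+d)-m]+(F'(z+d)-F'(z))e+[F(z^+)-F(z+d)-F'(z+d)e].$$

Here $F(z+d)$ is the vector $f$ of (C4). With $s=Lu$ and $s'=\frac\theta2L^2u$ we obtain

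$$\|F(z^+)\|\leqslant\tfrac12(1-\theta)s^2+ss'+\tfrac12s'^2=g(t+s+s')=g(G(t)). \tag{2.8}$$

For (b), the Banach lemma gives $\|F'(x)^{-1}\|\leqslant1/((1-\delta)u)$. By (C1) the right-hand side of (2.7) has norm at most $ju^2$, so $\|v\|\leqslant\nu u$. By (C1), (C3) and (C4),

$$\|J_A\|\leqslant\alpha ju^2,\qquad\|J_R\|\leqslant\ell ju^2,\qquad\|S\|\leqslant\kappa u^2 .$$

Now (2.4) gives $\|w^+\|\leqslant\varphi u$, and (2.5) gives $\|v-w^+\|\leqslant\psi u$. In (2.6) move $(R'(x)-R'(z))w^+$ to the right-hand side and use these two bounds. This gives

$$\|w^+\|\leqslant(\ell j+\kappa+\alpha\delta\psi+\ell\delta\varphi)u .$$

Since $1-G(t)=\rho(L)u$, the proof is complete. □

**THEOREM 2.5** Assume (C1)–(C4). If $\sigma>0$, assume also that $h<\frac12$ and that, for some $N\geqslant0$ and $\bar\delta<1$,

$$\delta_0,\dots,\delta_N<1,\qquad\delta_N\leqslant\bar\delta,\qquad\Phi(L_N,\bar\delta)\leqslant\bar\delta . \tag{2.9}$$

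Then $\delta_n<1$ for all $n$, and $\delta_n\to0$. Put $T=\sup_n(t_n+\delta_nu_n)\leqslant1$ and suppose that $\overline{B(y_0,(T-h)/k)}\subset\Omega$, which is true if $\overline{B(x_0,1/k)}\subset\Omega$.

Then (1.2) is well defined and converges to a solution $x^*\in\overline{B(x_0,t^*/k)}$ of (1.1). No other solution lies in $B(x_0,t^{**}/k)\cap\Omega$, and

$$k\|x^*-x_n\|\leqslant t^*-t_n+\delta_nu_n,\qquad n\geqslant0 .$$

If $h<\frac12$, then

$$\|x^*-x_{n+1}\|\leqslant\Big(\frac{\ell k}{2\sqrt{1-2h}}+o(1)\Big)\|x^*-x_n\|^2 .$$

*Proof.* If $\sigma=0$, then $\delta_n=0$ for all $n$. Let $\sigma>0$. By monotonicity, $\delta_n\leqslant\bar\delta$ for $n\geqslant N$. Since $L_n\to0$, the number $\delta_\infty=\limsup\delta_n$ satisfies $\delta_\infty\leqslant\Phi(0,\delta_\infty)$. As $\sigma L_N^2>0$, we have $\Phi(0,\bar\delta)<\Phi(L_N,\bar\delta)\leqslant\bar\delta$. Thus $\Phi(0,\delta)<\delta$ on $(0,\bar\delta]$, and $\delta_\infty=0$.

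Put $z_0=x_0$ and $z_{n+1}=z_n^+$, choosing $m$ by (C4) at each step. Lemma 2.4 and induction give

$$\|z_{n+1}-z_n\|\leqslant t_{n+1}-t_n,\qquad\|F(z_n)\|\leqslant g(t_n),\qquad\|x_n-z_n\|\leqslant\delta_nu_n .$$

All points needed in the induction belong to $\Omega$. Indeed, the first Newton point $z_0+d$ is $y_0$. Adding the bounds for the later increments shows successively that the Newton point of $z_n$ and the point $z_{n+1}$ are within $t_{n+1}-h$ of $y_0$, and that $x_{n+1}$ is within $T-h$ of $y_0$.

It follows that $z_n$ converges to a solution $x^*\in\Omega$ with $\|x^*-z_n\|\leqslant t^*-t_n$. This gives the error bound and the convergence of $x_n$.

If $y^*\in B(x_0,t^{**})\cap\Omega$ is a solution, then

$$\Big\|I-\int_0^1F'(x^*+s(y^*-x^*))\,ds\Big\|<\frac{t^*+t^{**}}2=1 .$$

The integral is therefore invertible. It annihilates $y^*-x^*$, so $y^*=x^*$.

For the last estimate apply Lemma 2.4 with $z=x^*$ and $t=t^*$. Then $u=\sqrt\Delta$, $L=0$ and $z^+=x^*$, while $\Phi(0,\delta)\leqslant\frac\ell2\delta^2+O(\delta^3)$. □

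**REMARK 2.6** For $\sigma=0$ we have $T=t^*$, and we recover Theorem 2.4 of Ezquerro (1997) without a second derivative. His Theorem 3.3 is also a case of $\sigma=0$: in his notation, take $kN/b$ as the Lipschitz constant and $\theta=\alpha/(kN)$. The inclusion of a ball in $\Omega$ is tacit there.

The test (2.9) is a finite scalar computation. We now derive a condition in closed form.

**LEMMA 2.7** Let $0<\sigma\leqslant\frac1{10}$ and $\rho_0^{2N}\leqslant\Delta$. Suppose that $\beta_0,\beta_2>0$ and $0<\delta_*\leqslant\frac1{10}$ satisfy

$$\Phi(\tfrac12,\delta)\leqslant\delta+\beta_2\delta^2+\beta_0\quad(0\leqslant\delta\leqslant\delta_*),\qquad N\sqrt{\beta_0\beta_2}+\frac1{\delta_*}\sqrt{\frac{\beta_0}{\beta_2}}\leqslant\frac\pi2 .$$

Then (2.9) holds with $\bar\delta=\frac1{10}$.

*Proof.* The function $Z(s)=\sqrt{\beta_0/\beta_2}\,\tan(s\sqrt{\beta_0\beta_2})$ is increasing and convex on $[0,N]$, and $Z'=\beta_0+\beta_2Z^2$. Since $\tan x\leqslant(\frac\pi2-x)^{-1}$ on $[0,\frac\pi2)$, we have $Z(N)\leqslant\delta_*$. From $Z(n+1)\geqslant Z(n)+Z'(n)$ we get $\delta_n\leqslant Z(n)\leqslant\delta_*$ for $n\leqslant N$ by induction.

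By Lemma 2.2, $L_N\leqslant\frac38$. For $L=\frac38$ and $\delta=\frac1{10}$ we have $j=0.0425$ and $\nu<0.0473$. The right-hand side of (2.2) is then at most

$$0.0562(1-\theta)+0.0447\,\theta\leqslant0.09\,\rho(\tfrac38).$$

Hence $\Phi(\frac38,\frac1{10})\leqslant\frac1{10}$. □

**THEOREM 2.8** Assume (C1)–(C4) with $\sigma>0$, and let $\overline{B(x_0,1/k)}\subset\Omega$. If $1-2h\geqslant\exp(4-\sigma^{-1/2})$, then all the conclusions of Theorem 2.5 hold.

*Proof.* Put $\Lambda=\log(1/\Delta)$. The hypothesis says that $\sqrt\sigma(\Lambda+4)\leqslant1$, so $\sigma\leqslant\frac1{16}$. For $L=\frac12$ and $\delta\leqslant\frac1{10}$,

$$\nu=\frac\delta2+\frac{\delta^2}{1-\delta}\leqslant\frac{11}{18}\delta,\qquad L+\delta+\nu\leqslant\frac23 .$$

Thus (2.2) gives $(1-\delta)\varphi\leqslant\rho_0\delta+1.36\,\delta^2+\frac29\sigma$. As $\rho_0\geqslant\frac38$, it follows that

$$\Phi(\tfrac12,\delta)\leqslant\delta+6\delta^2+\tfrac23\sigma .$$

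Take $N=\lceil\Lambda/\log4\rceil$. Then $\rho_0^{2N}\leqslant4^{-N}\leqslant\Delta$ and

$$\sqrt\sigma\Big(2N+\frac{10}3\Big)\leqslant\sqrt\sigma\Big(\frac\Lambda{\log2}+\frac{16}3\Big)\leqslant\frac\pi2\sqrt\sigma\,(\Lambda+4)\leqslant\frac\pi2 .$$

So Lemma 2.7 applies with $\beta_0=\frac23\sigma$, $\beta_2=6$ and $\delta_*=\frac1{10}$. □

**REMARK 2.9** Assume (C1), (C2) and $\overline{B(x_0,1/k)}\subset\Omega$. Two consequences of Theorem 2.8 can be stated without (C4).

(a) In any Banach space, (1.4) gives convergence if the second inequality in (C3) holds with $\ell=\sigma$. This is so, for instance, if $\|\Gamma_0(F''(x)-A)\|\leqslant\sigma k$ on $\Omega$. No separate bound on $A$ is needed, since (C1) gives $\|\Gamma_0A\|\leqslant(1+\sigma)k$, and we are in the case $\theta=1$.

(b) Inequality (2.1) is an identity in Hilbert spaces, with $q=2$ and $c=1$. It holds in $L^p$, $1<p<\infty$, with $q=\max\{p,2\}$ and some $c$ depending on $p$ (Xu (1991)). In these spaces (C3) with $0<\sigma\leqslant1$ therefore gives convergence if $1-2h\geqslant\exp(4-c'\sigma^{-1/(2q)})$, where $c'>0$ depends only on $q$ and $c$.

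Condition (1.4) is intended for small $\sigma$. For moderate $\sigma$ one should use (2.9) directly.

**EXAMPLE 2.10** On $\Omega=C[0,1]$ let

$$F(x)(s)=x(s)-\eta-8\int_0^1\min\{s,t\}\,(1-\max\{s,t\})\,\phi(x(t))\,dt,\qquad\phi(x)=\frac{2x^2}5+\frac{1-\cos20x}{2000}.$$

Take $x_0=0$ and $A=F''(0)$. The integral operator has norm one, $F'(0)=I$, and $\phi''(x)=0.8+0.2\cos20x$. Hence $k=\alpha=1$ and $\ell=0.4$, that is, $\theta=0.8$ and $\sigma=0.2$. Condition (1.3) requires $\eta\leqslant0.357\ldots$.

Let $\eta=0.495$. Table 1 is computed from $\Phi\leqslant\varphi/\rho(L)$ and

$$L_{n+1}=\frac{L_n^2\,(1-\theta+\theta L_n+\theta^2L_n^2/4)}{2\rho(L_n)^2},$$

rounding upwards at each step. By monotonicity its entries are upper bounds.

TABLE 1. *Upper bounds for $\theta=0.8$, $\sigma=0.2$, $h=0.495$*

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $L_n$ | 0.495 | 0.470 | 0.347 | 0.082 | 0.002 |
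| $\delta_n$ | 0 | 0.061 | 0.139 | 0.148 | 0.022 |

Thus (2.9) holds with $N=3$ and $\bar\delta=0.148$. By Lemma 2.1(c) and Theorem 2.5, the iteration converges to a solution of norm at most $0.9$, which is unique in $B(0,1.1)$.

## 3. Second analysis: the exact size of the margin

Fix $\theta$ and $\sigma$. Call $h$ *admissible* if (1.2) is well defined and converges to a solution for all Banach spaces and all $F,A,x_0$ that satisfy (C1)–(C4) with $k\eta=h$ and $\overline{B(x_0,1/k)}\subset\Omega$. Since $\eta$ is only an upper bound, every positive number below an admissible one is admissible. The *Kantorovich constant* $h^*(\theta,\sigma)$ is the supremum in $[0,\frac12]$ of the admissible numbers.

**THEOREM 3.1**

(a) $h^*(\theta,\sigma)=\frac12$ if and only if $\sigma=0$.

(b) With $\chi$ given by (1.5), and uniformly in $\theta\in[0,1]$,

$$\lim_{\sigma\to0^+}\sqrt\sigma\,\log\frac1{1-2h^*(\theta,\sigma)}=\chi(\theta).$$

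Both statements remain true if the class is restricted to quadratic operators on the spaces $\mathbb R^n$, $n\geqslant1$, with the sum-norm.

For example, $\chi(0)=3.079\ldots$ and $\chi(1)=2.668\ldots$. Part (a) shows that hypothesis (iii) of Ezquerro cannot be relaxed by any positive amount if the constant $\frac12$ is to be kept.

To prove the theorem we construct an operator for which Lemma 2.4 is exact to second order. The construction is suggested by the description of Newton iterates as sums over trees graded by their Strahler number (Esparza, Kiefer & Luttenberger (2010), Pivoteau, Salvy & Soria (2012)).

Let $X$ be the real space of absolutely summable sequences, with unit vectors named $p_n,r_n,a_n,b_n,c_n$ $(n\geqslant0)$. Define symmetric bilinear operators $M,E$ by Table 2, with the value zero on all pairs not listed. Define $D(p_n,p_n)=b_{n+1}$, and let $D$ vanish on all other pairs. Each operator sends a pair of unit vectors to a vector of norm at most one, so $\|M\|,\|E\|,\|D\|\leqslant1$.

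TABLE 2. *The operators $M$ and $E$; here $n\geqslant0$ and $q\in\{a_n,b_n,c_n\}$*

| Pair | $M$ | $E$ |
|---|---|---|
| $(p_i,x),(r_i,x)$ with $i<n$ and $x\in\{p_n,r_n,c_n,a_{n+1},b_{n+1}\}$ | $x$ | $x$ |
| $(p_n,p_n)$ | $r_n$ | $p_{n+1}$ |
| $(p_n,r_n),(r_n,r_n)$ | $p_{n+1}$ | $p_{n+1}$ |
| $(r_n,q)$ | $b_{n+1}$ | $b_{n+1}$ |
| $(p_n,a_n),(p_n,b_n)$ | $-c_n$ | $a_{n+1}$ |
| $(p_n,c_n)$ | $-b_{n+1}$ | $a_{n+1}$ |
| $(p_n,a_{n+1})$ | $b_{n+1}$ | $0$ |
| $(p_n,b_{n+1})$ | $-b_{n+1}$ | $0$ |
| $(a_n,a_n),(a_n,b_n),(b_n,b_n)$ | $c_n$ | $-a_{n+1}$ |
| $(q,c_n)$ | $b_{n+1}$ | $-a_{n+1}$ |
| $(q,a_{n+1})$ | $-b_{n+1}$ | $a_{n+1}$ |
| $(q,b_{n+1}),(q,c_{n+1})$ | $b_{n+1}$ | $b_{n+1}$ |

With $\lambda=1-\theta$ and $Q=\theta M+\lambda E$, put

$$F(x)=x-hp_0-\tfrac12Qx^2,\qquad A=-\theta M-\sigma D,\qquad x_0=0,\qquad\Omega=X. \tag{3.1}$$

Conditions (C1)–(C3) hold with $k=1$. So does (C4), by Lemma 2.1(b) with $A_0=-\theta M$. Let $z_n$ be the auxiliary sequence defined by $m=\frac12A_0d^2$, and put

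$$w_n=x_n-z_n,\qquad\mu_n=\frac{\|w_n\|}{u_n},\qquad\xi_n=1-2L_n,$$

$$\gamma=1-\frac\theta2+\theta^2,\qquad H(\mu)=\frac{\gamma\mu^2+\sigma/8}{\rho_0}.$$

We shall need the identity

$$\tfrac12\lambda+\tfrac58\theta+\tfrac78\theta^2+\lambda\rho_0=\gamma . \tag{3.2}$$

Below, $C$ and the constants in the $O$-terms are absolute.

**LEMMA 3.2** Consider (3.1) with $0\leqslant\sigma\leqslant1$, and suppose that $\mu_0,\dots,\mu_n<1$. Then $x_{n+1}$ is defined, and the following hold.

(a) $\mu_{n+1}\geqslant\mu_n+\frac12\mu_n^2+\frac14\sigma-C\xi_n$.

(b) If $\mu_0\leqslant\dots\leqslant\mu_n\leqslant\frac1{10}$, then $\mu_{n+1}\geqslant\mu_n+H(\mu_n)-C(\mu_n^3+\sigma\mu_n+\xi_n)$.

(c) If $\mu_{n+1}=1$, then $F'(x_{n+1})b_{n+2}=0$.

*Proof.* The first three rows of Table 2 and the equality in (2.8) give, by induction,

$$z_n=\sum_{i<n}u_i\big(L_ip_i+\tfrac\theta2L_i^2r_i\big),\qquad\|z_n\|=t_n,\qquad F(z_n)=-g(t_n)p_n .$$

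Let $\mathcal W_n$ be the cone of nonnegative combinations of $a_n,b_n,c_n$. Let $\mathcal V_n$ be the cone generated by $-c_n,a_{n+1},-b_{n+1},-c_{n+1}$. The norm is additive on each of these cones. By the first row of the table, $F'(z_n)=u_nI$ on the span of $\mathcal V_n$, which contains $\mathcal W_{n+1}$.

We show by induction that $w_n\in\mathcal W_n$, and compute $\mu_{n+1}$ on the way. We have $w_0=0$. Assume that $w=w_n\in\mathcal W_n$. Use the notation of Lemma 2.3, drop the index $n$ from scalars, and evaluate $j$ and $\nu$ at $(L,\mu)$. Then $d=Lup_n$ and $e=\frac\theta2L^2ur_n$. The table gives three facts.

1. $M(w,d-\frac12w)$ is a nonnegative combination of $-c_n$ and $-b_{n+1}$ with norm $ju^2$, and $E(w,d-\frac12w)=ju^2a_{n+1}$.
2. $M(w,x)=-\mu u\|x\|\,b_{n+1}$ for every $x\in\mathcal V_n$.
3. $Ew$ maps each of $\mathcal V_n$ and $\mathcal W_{n+1}$ into itself and multiplies norms there by $\mu u$. Its values on these cones lie in the span of $a_{n+1},b_{n+1}$.

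By the Neumann series, the inverse of $F'(x_n)=F'(z_n)-Qw$ maps $\mathcal V_n$ into itself and multiplies norms there by exactly $1/((1-\mu)u)$. Likewise $(F'(z_n)-\lambda Ew)^{-1}$ maps $\mathcal W_{n+1}$ into itself and multiplies norms there by $1/((1-\lambda\mu)u)$.

Since $Dw=0$, we have $Aw=-\theta Mw$ and

$$-J_A=\theta M(w,d-\tfrac12w),\qquad-J_R=\lambda E(w,d-\tfrac12w),\qquad R'(x_n)-R'(z_n)=-\lambda Ew .$$

Equation (2.3) now gives

$$v=u(-\nu_cc_n+\nu_aa_{n+1}-\nu_bb_{n+1}),\qquad\nu_a,\nu_b,\nu_c\geqslant0,\qquad\nu_a+\nu_b+\nu_c=\nu .$$

Hence $Dv=0$, $M(v,p_n)=\nu u\,b_{n+1}$ and

$$Mv^2=u^2\big[\nu_c(\nu_c+2\nu_a+2\nu_b)\,b_{n+1}+(\nu_a-\nu_b)^2c_{n+1}\big].$$

Therefore

$$-S=\theta M(v,d+\tfrac12v)+\tfrac\sigma2L^2u^2b_{n+1}+Q(w,e)$$

is a nonnegative combination of $b_{n+1}$ and $c_{n+1}$. Its norm is $\kappa'u^2$, where

$$\kappa'=\theta\nu L+\frac\theta2(\nu^2-4\nu_a\nu_b)+\frac{\sigma+\theta\mu}2L^2 .$$

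All three terms on the right of (2.5) lie in $\mathcal V_n$. So $v-w_{n+1}\in\mathcal V_n$, and its norm is $\psi'u$ with

$$\psi'=\frac{\theta j+\kappa'+\theta\mu\nu}{1-\mu}.$$

Then all three terms on the right of (2.6) lie in $\mathcal W_{n+1}$. Consequently $w_{n+1}\in\mathcal W_{n+1}$, which completes the induction, and

$$\rho(L)\,\mu_{n+1}=\frac{\lambda j+\kappa'+\theta\mu\psi'}{1-\lambda\mu}. \tag{3.3}$$

(a) Since $\nu\geqslant j$ and $\nu^2\geqslant4\nu_a\nu_b$, (3.3) gives

$$\mu_{n+1}\geqslant\frac{(\lambda+\theta L)j+\frac12(\sigma+\theta\mu)L^2}{\rho(L)} .$$

The right-hand side is uniformly Lipschitz in $L$. At $L=\frac12$ it equals

$$\mu+\frac{(2-\theta)\mu^2/4+\sigma/8}{\rho_0}\geqslant\mu+\frac{\mu^2}2+\frac\sigma4 .$$

(b) Let $\zeta_nu_n$ be the $c_n$-coordinate of $w_n$, so that $\zeta_0=0$. At each step up to the $n$th we have $\nu\leqslant\frac{11}{18}\mu$. The $c_{i+1}$-coordinate of (2.6) at step $i\leqslant n$ gives

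$$\zeta_{i+1}=\frac{\theta(\nu_a-\nu_b)^2}{2\rho(L_i)}\leqslant\mu_i^2 .$$

Hence $\zeta_n\leqslant\mu_n^2$. The $b_{n+1}$-coordinate of (2.3) gives

$$\nu_b\leqslant L\zeta_n+\tfrac12\mu^2+\mu\nu\leqslant2\mu^2 .$$

Thus $\nu_a\nu_b=O(\mu^3)$. Up to terms $O(\xi_n)$, we therefore have $\rho(L)=\rho_0$, $j=\frac12(\mu+\mu^2)$ and

$$\nu=\tfrac12\mu+\mu^2+O(\mu^3),\qquad\kappa'=\tfrac38\theta\mu+\tfrac58\theta\mu^2+\tfrac18\sigma+O(\mu^3),\qquad\psi'=\tfrac78\theta\mu+O(\mu^2+\sigma).$$

Substituting in (3.3), and using $\frac12\lambda+\frac38\theta=\rho_0$ and (3.2), we obtain (b).

(c) Since $w_{n+1}\in\mathcal W_{n+1}$, the first and last rows of the table give

$$F'(x_{n+1})b_{n+2}=u_{n+1}(1-\mu_{n+1})b_{n+2}. \qquad\square$$

**LEMMA 3.3** Let $0<\sigma\leqslant1$, and suppose that $\mu_n\geqslant1$ for some $n$ in problem (3.1). Then there is a quadratic problem on a finite-dimensional space with the sum-norm which satisfies (C1)–(C4) with the same $h,\theta,\sigma$, and for which (1.2) reaches a point where $F'$ is singular.

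*Proof.* Let $N$ be the first index with $\mu_N\geqslant1$. Replace $\sigma$ in (3.1) by $s\in[0,\sigma]$. The resulting problem still satisfies (C1)–(C4) with the parameter $\sigma$.

The set of $s$ for which $\mu_0,\dots,\mu_N<1$ is relatively open. It contains $0$ but not $\sigma$. Take the least $s$ outside it, and the first index $n_0$ with $\mu_{n_0}\geqslant1$ for this $s$. The function $\mu_{n_0}$ is continuous at $s$ and is less than one to the left of $s$. Thus $\mu_{n_0}=1$, and $F'(x_{n_0})b_{n_0+1}=0$ by Lemma 3.2(c).

Let $\Pi$ be the coordinate projection onto the unit vectors of index at most $n_0+1$. None of $M,E,D$ lowers the larger index of a pair. Hence $\Pi M(x,y)=\Pi M(\Pi x,\Pi y)$, and similarly for $E$ and $D$. The restrictions of $\Pi F$ and $\Pi A$ to $\Pi X$ satisfy (C1)–(C4). Applying $\Pi$ to the linear equations of (1.2) gives the equations of the restricted problem. These are uniquely solvable for $n<n_0$, because $\|x_n\|<1$. So the restricted problem has the same iterates $x_0,\dots,x_{n_0}$, and its derivative at $x_{n_0}$ annihilates $b_{n_0+1}$. □

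*Proof of Theorem 3.1.* (a) For $\sigma=0$ use Theorem 2.5. Let $\sigma>0$. The class grows with $\sigma$, so we may assume that $\sigma\leqslant1$. Take $N=\lceil8/\sigma\rceil$, and take $\Delta\in(0,1)$ so small that $C\Delta\rho_0^{-2N}\leqslant\sigma/8$. By Lemmas 2.2 and 3.2(a), $\mu_n$ increases by at least $\sigma/8$ at each of the first $N$ steps, as long as it is below one. Hence it reaches one, and Lemma 3.3 shows that $h=\frac12(1-\Delta)$ is not admissible.

(b) Put

$$\omega=\frac{\sqrt{\gamma\sigma/8}}{\rho_0},\qquad\text{so that}\qquad\int_0^\infty\frac{d\mu}{H(\mu)}=\frac\pi{2\omega},\qquad\frac\pi\omega\log\frac1{\rho_0}=\frac{\chi(\theta)}{\sqrt\sigma}. \tag{3.4}$$

The integral is the familiar time of passage near a tangent bifurcation (Pomeau & Manneville (1980)). Fix $\varepsilon\in(0,\frac14)$. Since $\frac{15}{16}\leqslant\gamma\leqslant\frac32$ and $\frac38\leqslant\rho_0\leqslant\frac12$, all the smallness conditions below depend only on $\varepsilon$.

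We first bound $1-2h^*$ from above. For $L=\frac12$, $\delta\leqslant\frac1{10}$ and $\sigma\leqslant1$, the functions of Section 2 satisfy $j=\frac12(\delta+\delta^2)$ and

$$\kappa=\tfrac38\theta\delta+\tfrac58\theta\delta^2+\tfrac18\sigma+O(\delta^3+\sigma\delta),\qquad\varphi=\rho_0\delta+O(\delta^2+\sigma),\qquad\psi=\tfrac78\theta\delta+O(\delta^2+\sigma).$$

The second term of the minimum defining $\Phi$, together with (3.2), gives

$$\Phi(\tfrac12,\delta)\leqslant\delta+H(\delta)+O(\delta^3+\sigma\delta).$$

So there is $\delta_*=\delta_*(\varepsilon)\in(0,\frac1{10}]$ such that $\Phi(\frac12,\delta)\leqslant\delta+(1+\varepsilon)H(\delta)$ on $[0,\delta_*]$. In the notation of Lemma 2.7, this means that $\sqrt{\beta_0\beta_2}=(1+\varepsilon)\omega$ and $\beta_0/\beta_2=\sigma/(8\gamma)$. For small $\sigma$ that lemma therefore applies with

$$N_1=\Big\lfloor\frac\pi{2(1+2\varepsilon)\omega}\Big\rfloor,\qquad\Delta=\rho_0^{2N_1}.$$

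By Theorem 2.5,

$$1-2h^*\leqslant\rho_0^{2N_1}. \tag{3.5}$$

For the opposite bound consider (3.1) with

$$N_2=\Big\lceil\frac\pi{2(1-3\varepsilon)\omega}\Big\rceil,\qquad\Delta=\sigma^2\rho_0^{2N_2}.$$

By Lemma 2.2, $\xi_n\leqslant\sigma^2$ for $n\leqslant N_2$. Suppose that $\mu_0,\dots,\mu_{N_2}<1$. For small $\sigma$, Lemma 3.2(a) gives $\mu_{n+1}\geqslant\mu_n+\frac12\mu_n^2$ for $n<N_2$, so these numbers are nondecreasing.

By Lemma 3.2(b) and the form of $H$, there is $\mu_*=\mu_*(\varepsilon)\in(0,\frac1{10}]$ such that, for small $\sigma$, $n<N_2$ and $\mu_n\leqslant\mu_*$,

$$\mu_{n+1}\geqslant\mu_n+(1-\varepsilon)H(\mu_n),\qquad H\big(\mu_n+H(\mu_n)\big)\leqslant(1+\varepsilon)H(\mu_n).$$

For each such $n$,

$$\int_{\mu_n}^{\mu_{n+1}}\frac{d\mu}{H(\mu)}\geqslant\frac{1-\varepsilon}{1+\varepsilon}\geqslant1-2\varepsilon .$$

By (3.4) there are at most $\pi/(2(1-2\varepsilon)\omega)$ such indices. At every other index $n<N_2$ we have $\mu_{n+1}-\mu_n\geqslant\frac12\mu_*^2$. Hence

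$$N_2\leqslant\frac\pi{2(1-2\varepsilon)\omega}+\frac2{\mu_*^2},$$

which is false for small $\sigma$. So some $\mu_n$ reaches one, and Lemma 3.3 gives

$$1-2h^*\geqslant\sigma^2\rho_0^{2N_2}. \tag{3.6}$$

Take logarithms in (3.5) and (3.6), multiply by $\sqrt\sigma$ and use (3.4). Letting $\sigma\to0$ and then $\varepsilon\to0$ proves (b).

Finally, all the counterexamples come from Lemma 3.3, so they belong to the restricted class named in the theorem. □

## 4. Conclusions

In terms of the constants in (C1)–(C3), the method (1.2) keeps the full Kantorovich constant $\frac12$ exactly when $\alpha+\ell=1$. Under (C4), an excess $2\sigma$ in this sum costs a margin that is exponentially small in $\sigma^{-1/2}$, whereas the earlier condition (1.3) requires a margin proportional to $\sigma$. Theorem 3.1 gives the exact constant in the exponent for every $\theta\in[0,1]$.

Two questions remain open. We do not know whether an exponentially small margin suffices in every Banach space when $0<\theta<1$ and (C4) is dropped. Also, the constant $\chi(\theta)$ is attained with the sum-norm in dimensions that grow as $\sigma\to0$. We have not determined the optimal margin in a fixed dimension or in Hilbert spaces.

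## References

ARGYROS, I. K. 2005 A semilocal convergence analysis for the method of tangent parabolas. *Rev. Anal. Numér. Théor. Approx.* **34**, 3–15.

CANDELA, V., & MARQUINA, A. 1990 Recurrence relations for rational cubic methods II: The Chebyshev method. *Computing* **45**, 355–67.

ESPARZA, J., KIEFER, S., & LUTTENBERGER, M. 2010 Newtonian program analysis. *J. ACM* **57**, Article 33.

EZQUERRO, J. A. 1997 A modification of the Chebyshev method. *IMA J. Numer. Anal.* **17**, 511–25.

EZQUERRO, J. A., & HERNÁNDEZ, M. A. 2009 An improvement of the region of accessibility of Chebyshev's method from Newton's method. *Math. Comp.* **78**, 1613–27.

FERREIRA, O. P., & SVAITER, B. F. 2012 A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance. *J. Complexity* **28**, 346–63.

HERNÁNDEZ, M. A., & SALANOVA, M. A. 1999 How to solve nonlinear equations when a third order method is not applicable. *BIT* **39**, 255–69.

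HERNÁNDEZ, M. A., & SALANOVA, M. A. 2000 Modification of the Kantorovich assumptions for semilocal convergence of the Chebyshev method. *J. Comput. Appl. Math.* **126**, 131–43.

KANTOROVICH, L. V., & AKILOV, G. P. 1982 *Functional Analysis*. Oxford: Pergamon.

LANCASTER, P. 1966 Error analysis for the Newton–Raphson method. *Numer. Math.* **9**, 55–68.

LINDENSTRAUSS, J. 1964 Extension of compact operators. *Mem. Amer. Math. Soc.* **48**.

PIVOTEAU, C., SALVY, B., & SORIA, M. 2012 Algorithms for combinatorial structures: well-founded systems and Newton iterations. *J. Combin. Theory Ser. A* **119**, 1711–73.

POMEAU, Y., & MANNEVILLE, P. 1980 Intermittent transition to turbulence in dissipative dynamical systems. *Commun. Math. Phys.* **74**, 189–97.

XU, H.-K. 1991 Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16**, 1127–38.
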